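# Source coders that read K words, and the reliability function of the test channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lossy compression of unbiased independent bits when the compressed string is stored in words of $w$ bits and each source bit is recovered from $K$ words. For fixed $K\ge2$ and rate $0<R<1$, the least distance to the Shannon bound is exponentially small in $w$. For all decoders, including nonlinear and adaptive ones, the exponent is at most $(K/R)E(R/K)$, where $E$ is the reliability function of the binary symmetric test channel. Parity checks attain the same expression with Gallager's lower bound in place of $E$. This determines the exponent wherever that bound is tight: for each $K$ at all small enough rates, and for $K=2,3,4$ at rate $1/2$. For $K\ge3$ the value attained is optimal if and only if Gallager's bound is tight at $R/K$. We also find the exponent of the word version of the Parity Source Coder, for all $K\ge2$ and all rates. It is never optimal.

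## I. Introduction

The Parity Source Coder (PSC) compresses $M$ unbiased independent bits into $RM$ bits. It recovers each source bit as the parity of $K$ compressed bits picked at random. Fix $0<R<1$, and let $D<1/2$ be Shannon's distortion, so that $1-h(D)=R$. Here $h$ is the binary entropy, and $\log$ is to base 2. Put
$$B=2\sqrt{D(1-D)},\qquad c=\log\frac{1-D}{D}.$$
Using the cavity method, Ciliberti and Mézard [1] found that the distortion of the PSC exceeds $D$ by $e^{-K\Delta}$, up to a power of $K$, where $\Delta=(1-B)/R$. In their setting the Shannon bound is reached only as $K\to\infty$.

A memory access returns a whole word, however. We ask how far one can go by keeping the number $K$ of accesses fixed and enlarging the variables, with a free choice of the graph and of the gates.

Let $q=2^w$. A *$(K,w)$-coder* is a map $f$ from strings $y=(y_1,\dots,y_N)$ of $w$-bit words to $\{0,1\}^M$, each output bit of which is computed by reading at most $K$ words. The computation is arbitrary, and each address may depend on the words already read. The rate is $Nw/M$ and the distortion is
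$$D(f)=\frac1M\,\mathbb E\min_y d(x,f(y)),$$
where $x$ is uniform and $d$ is the Hamming distance. Let $\delta_K(R,w)$ be the infimum of $D(f)-D$ over all $(K,w)$-coders of rate at most $R$ and of any length. We want the exponents
$$\underline\Gamma_K=\liminf_{w\to\infty}\frac{-\log\delta_K(R,w)}{w},\qquad 
\overline\Gamma_K=\limsup_{w\to\infty}\frac{-\log\delta_K(R,w)}{w}.$$

They turn out to be governed by a problem of channel coding. The *test channel* is the binary symmetric channel with flip probability $D$, and its capacity is $R$. Let $P_e(\ell,m)$ be the least average error probability on this channel of a code with length $\ell$ and $m$ messages. The reliability function is
$$E(r)=\limsup_{\ell\to\infty}-\frac1\ell\log P_e(\ell,\lceil2^{r\ell}\rceil).$$
Gallager's random coding and expurgated bounds [2] say that $E(r)\ge E_G(r)=\sup_{\rho\ge0}[E_0(\rho)-\rho r]$, where
$$E_0(\rho)=\begin{cases}\rho-(1+\rho)\log\big(D^{1/(1+\rho)}+(1-D)^{1/(1+\rho)}\big),&0\le\rho\le1,\\[2pt] -\rho\log\big((1+B^{1/\rho})/2\big),&\rho\ge1.\end{cases}$$
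The function $E_G$ is nonincreasing, and it is positive for $r<R$.

**Theorem 1.** *For every $K\ge2$ and $0<R<1$,*
$$\frac KR\,E_G\Big(\frac RK\Big)\le\underline\Gamma_K\le\overline\Gamma_K\le\frac KR\,E\Big(\frac RK\Big).$$
*The first inequality is achieved by non-adaptive parity checks.*

The two sides agree in a large region. It is classical [2] that $E=E_G$ at and above the critical rate $r_c=1-h\big(\sqrt D/(\sqrt D+\sqrt{1-D})\big)$. Barg and McGregor [3] proved that, for $0.046<D<1/2$, equality also holds between $\bar r$ and $r_c$. Here $\bar r$ is the linear programming bound on the rate of binary codes of relative distance $B/(1+B)$. By [4],
$$\bar r\le r_1=h\Big(\frac12-\frac{\sqrt B}{1+B}\Big).$$

**Corollary.** *Let $K\ge2$. If $R/K\ge r_c$, or if $D>0.046$ and $R/K\ge r_1$, then*
$$\delta_K(R,w)=q^{-\Gamma_K+o(1)},\qquad \Gamma_K=\frac KR\,E_G\Big(\frac RK\Big).$$

Since $r_1=O(R^2\log(1/R))$, this covers each $K$ at all small enough rates. Numerically, it covers $K=2$ for $R\le0.82$, $K\le4$ at $R=1/2$, and $K\le10$ at $R=1/4$. At $R=1/2$ the exponents for $K=2,3,4$ are about $0.260$, $0.793$ and $1.390$. Expanding $E_0$ at small $R$ gives
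$$\lim_{R\to0}\Gamma_K=\begin{cases}(\sqrt K-1)^2,&K\le4,\\ K/2-1,&K\ge4.\end{cases}$$

Whether $E=E_G$ at all rates is a long-standing open problem. For $K\ge3$, extending the corollary is equivalent to solving it at the corresponding rate.

**Theorem 2.** *Let $K\ge3$ and $0<R<1$. Then $\overline\Gamma_K=(K/R)E_G(R/K)$ if and only if $E(R/K)=E_G(R/K)$.*

Finally, consider the PSC itself on words. Take $N=\lfloor RM/w\rfloor$. Each output picks $K$ uniform addresses $i_1,\dots,i_K$ and $K$ uniform nonzero masks $b_1,\dots,b_K\in\mathbb F_2^w$, all independently. It returns $\sum_j b_j\cdot y_{i_j}$ mod 2. For $w=1$ this is the ensemble of [1].

**Theorem 3.** *Let $K\ge2$ and $0<R<1$. For this ensemble, the lower and upper limits of $\mathbb E D(f)-D$ as $M\to\infty$ both equal $q^{-\Gamma^P_K+o(1)}$ as $w\to\infty$, where*
$$\Gamma_K^P=\max_{0\le\rho\le1}\Big[\frac K{R\ln2}\big(1-2^{-E_0(\rho)}\big)-\rho\Big].$$

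For large $K$ the maximum is at $\rho=1$, and the constant of [1] reappears: $\Gamma^P_K=K\Delta/(2\ln2)-1$. Since $1-2^{-u}<u\ln2$ for $u>0$, one always has $\Gamma^P_K<\underline\Gamma_K$.

Earlier rigorous work counts single bits. Martinian and Wainwright [5] bounded the distortion of the PSC from above by a second moment computation. Dimakis, Wainwright and Ramchandran [6] gave lower bounds for random sparse linear codes, and Kudekar and Urbanke [7] for individual ones. The latter also conjectured a bound in terms of a repetition code on the test channel, which is the closest precursor of our approach.

Mazumdar, Chandar and Wornell [8] studied local recovery for general sources, and used the neighbours of a message as a small code in a channel coding converse. Makhdoumi et al. [9] used block codes, which in our language give a gap $O(\log w/w)$ with one word. Sparse codes over large fields, with decoders that are not local, were studied by statistical physics methods in [10]. We know of no earlier determination of the exponent for a fixed number of words.

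Several tools are borrowed. The lower bound uses Shearer's inequality [11] and a deletion argument in the style of cell-probe lower bounds [12]. The construction puts short codes on a graph, following Tanner [13], and uses expansion as in [14]. Its analysis compares the cluster of a planted solution with the whole partition function, as in work on condensation [15].

## II. Codes for one word

Suppose that all words but one are frozen. The remaining word takes $q$ values and controls about $Kw/R$ outputs, so it defines a channel code of rate $R/K$. This section collects what we need about such codes.

The function $P_e(\ell,m)$ is nondecreasing in $m$ and nonincreasing in $\ell$. A receiver can replace a missing bit by 0, and the bit would have been 0 with probability at least $D$. Hence $P_e(\ell-1,m)\le P_e(\ell,m)/D$. It follows that, if $\ell_w\sim w/r$ and $\log m_w\sim w$, then
$$\limsup_{w\to\infty}-\frac1w\log P_e(\ell_w,m_w)\le\frac{E(r)}r,\quad\text{with equality if }m_w=q.\tag{1}$$
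It also follows that $E(r)/r$ is a Lipschitz function of $1/r$.

We use Shearer's inequality in the following form. Let $\nu$ be a product measure, and let $U$ be a random set containing each coordinate with probability at most $\theta$. The chain rule and convexity of relative entropy give, for every $\mu$,
$$\mathbb E\,\mathrm{KL}(\mu_U\|\nu_U)\le\theta\,\mathrm{KL}(\mu\|\nu).\tag{2}$$

The next lemma is standard [2, 16].

**Lemma 1.** *Fix $0<r<R$ and let $\ell=w/r+O(1)$. There is $\kappa>0$ such that, for large $w$, some linear map $g:\mathbb F_2^w\to\mathbb F_2^\ell$ has the following properties.*

*(a) For each $j$, at most $\ell^2q\binom\ell j2^{-\ell}$ nonzero $v$ have $g(v)$ of weight $j$.*

*(b) Every nonzero vector orthogonal to the image of $g$ has weight at least $\kappa\ell$.*

*(c) The error probability on the test channel is at most $q^{-E_G(r)/r+o(1)}$.*

*Proof.* Take $g$ uniformly at random. By Markov's inequality, (a) fails with probability at most $(\ell+1)/\ell^2$. If $\kappa<1/2$ and $h(\kappa)=r/2$, then (b) fails with probability at most $2^{h(\kappa)\ell-w}$. Both bounds tend to zero.

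We claim that (a) bounds the error probability by $(\ell^2q)^\rho2^{-\ell E_0(\rho)}$ for every $\rho\geq 0$, which gives (c). For $\rho\ge1$, use the Bhattacharyya bound and
$$\sum_{v\ne0}B^{|g(v)|}\le\Big(\sum_{v\ne0}B^{|g(v)|/\rho}\Big)^\rho.$$

For $\rho\le1$, put $s=1/(1+\rho)$. The error probability is at most $\mathbb E(\sum_{v\ne0}L_v^s)^\rho$, where $L_v$ is the likelihood ratio of $v$ to the transmitted message 0. A random permutation of the coordinates leaves this quantity unchanged. Move the average over permutations inside the power, by Jensen's inequality, and apply (a). Each coordinate then contributes
$$\mathbb E\Big(\frac{1+\Lambda^s}2\Big)^\rho=2^{-E_0(\rho)},\tag{3}$$
where $\Lambda$ is the likelihood ratio of a single wrong bit. ∎

## III. The lower bound on the distortion

**Proposition 1.** *Let $K\ge1$ and $\ell=\lceil Kw/R\rceil$, and suppose that $m=\lfloor q/(8\ell+8)\rfloor\ge2$. Every $(K,w)$-coder of rate at most $R$, of any length, satisfies*
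$$D(f)-D\ge\frac{R\,P_e(\ell,m)}{8cKw\,\ell(\ell+1)}.$$

By (1), this gives the last inequality of Theorem 1.

*Proof.* Let $y=y(x)$ be the lexicographically first minimizer of $d(x,f(y))$. Let $Q(\cdot|y)$ be the law of $x$ given $y$, and let $W(\cdot|y)$ be the law of the output of the test channel with input $f(y)$. Put $J=\mathbb E\,\mathrm{KL}(Q(\cdot|y)\|W(\cdot|y))$. We have $H(x|y)=M-H(y)$ and
$$-\log W(x|y)=Mh(D)+c\,[d(x,f(y))-MD].$$
Therefore
$$cM\,(D(f)-D)=(RM-Nw)+(Nw-H(y))+J,\tag{4}$$
and the three terms on the right are nonnegative.

*Local errors contribute to $J$.* Let $A_i(y)$ be the set of outputs that read word $i$ on input $y$. Write $y^{i\to v}$ for $y$ with word $i$ replaced by $v$. This replacement leaves the outputs outside $A_i(y)$ unchanged.

Consider the event that $y_i$ is not the first minimizer of $v\mapsto d(x,f(y^{i\to v}))$. Let $p_i(y)$ be its probability under $W(\cdot|y)$. The event depends only on the bits of $x$ in $A_i(y)$, and it has probability zero under $Q(\cdot|y)$. So the marginals of these two laws on $A_i(y)$ have relative entropy at least $-\log(1-p_i(y))\ge p_i(y)$. Each output lies in at most $K$ of the sets $A_i(y)$, and (2) gives
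$$\mathbb E\sum_ip_i(y)\le KJ.\tag{5}$$

*Avoiding local errors costs entropy.* Put $P=P_e(\ell,m)$. Call $i$ *light* for $y$ if $|A_i(y)|\le\ell$, and *safe* if in addition $p_i(y)<P$. The encoder might favour strings with many safe words. We show that it then loses entropy.

Let $T$ be a set of addresses. Call $i\in T$ *isolated* for $y$ if no output in $A_i(y)$ reads another word of $T$ on input $y$. Fix the words outside $T$. Let $G_i$ be the set of values $y'_i$ taken by those completions $y'$ for which $i$ is safe and isolated. We claim that $|G_i|<m$.

Let $A$ be the set of outputs whose first access to $T$ is at address $i$. This set depends only on the words outside $T$. If $y'$ witnesses $v\in G_i$, then $A=A_i(y')$, so $|A|\le\ell$. Moreover, on input $y'$ the outputs in $A$ read no other word of $T$. They therefore return the same string $u(v)$ on every completion whose $i$-th word is $v$.

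Thus all the strings $u(v')$, $v'\in G_i$, are among the competitors in the definition of $p_i(y')$. Decode the code $(u(v))_{v\in G_i}$ by taking the first nearest message. Every message then has error probability less than $P$. By the definition of $P$, this proves the claim.

The variational formula for relative entropy, applied to the indicator of $G_i$, now gives
$$w-H(y_i\,|\,y_{T^c})\ge\mathbb P(y_i\in G_i)-\log(1+m/q)\ge\mathbb P(y_i\in G_i)-2m/q.$$
The sum of the left side over $i\in T$ is at most $Nw-H(y)$.

Put each address in $T$ independently with probability $1/(2K\ell)$. A safe word shares outputs with at most $K\ell$ other words. Given that it lies in $T$, it is therefore isolated with probability at least $1/2$, and then $y_i\in G_i$. Averaging over $T$ yields
$$\mathbb E\,\#\{\text{safe words}\}\le4K\ell\,(Nw-H(y))+\frac N{2(\ell+1)}.\tag{6}$$

*Counting light words.* Put $n=RM/w\ge N$. Since $\sum_i|A_i(y)|\le KM\le\ell n$, at least $n/(\ell+1)-(n-N)$ words are light. Each of them is safe or has $p_i(y)\ge P$. By (5), (6) and (4),
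$$\frac n{2(\ell+1)}\le(n-N)+4K\ell\,(Nw-H(y))+\frac{KJ}P\le\frac{4K\ell}P\,cM\,(D(f)-D).$$
This is the stated bound. ∎

## IV. A layered coder

We first give a criterion for small distortion. Fix $w$ and $D'\in(D,1/2)$, and let $f$ be a random coder with $M\to\infty$. Draw $y$ uniformly, and obtain $x$ by flipping each bit of $f(y)$ with probability $D'$. Write $W'(x|y)$ for this channel, and put
$$Z=\sum_{y'}q^{-N}2^M\,W'(x|y').$$
Below, "w.h.p." means with probability tending to 1 as $M\to\infty$ at fixed $w$.

**Lemma 2.** *If $Z\le M^{O(1)}$ w.h.p., then $\mathbb ED(f)\le D'+o(1)$.*

*Proof.* Given $f$, the mean of $\log Z$ is the relative entropy of the law of $x$ with respect to the uniform law. Since $Z\le2^M$, its average over $f$ is $o(M)$. Marton's inequality [17] couples a law on $\{0,1\}^M$ of relative entropy $I$ to the uniform law at mean Hamming distance at most $\sqrt{MI}$. It remains to note that $\mathbb E\,d(x,f(y))=D'M$. ∎

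**Proposition 2.** *Let $k\ge2$, $r>0$, $r_0\ge0$, $kr+r_0=R$ and $0<\Gamma\le E_G(r)/r$.*

*(i) If $r_0=0$, then $\delta_k(R,w)\le q^{-\Gamma+o(1)}$, and non-adaptive parity checks achieve this.*

*(ii) If $r_0>0$ and $P_e(\lfloor w/r_0\rfloor,q)\le q^{-\Gamma+o(1)}$ along a sequence of $w$, then $\delta_{k+1}(R,w)\le q^{-\Gamma+o(1)}$ along that sequence.*

Part (i) with $k=K$ completes the proof of Theorem 1.

*Proof of Theorem 2.* One direction follows from Theorem 1. For the other, put $\Gamma_*=(K/R)E_G(R/K)$ and suppose that $E(R/K)>E_G(R/K)$. By continuity, some $r_0$ slightly above $R/K$ has $E(r_0)/r_0>\Gamma_*$. Take $k=K-1$. Then $r=(R-r_0)/k<R/K$, so $E_G(r)/r>\Gamma_*$ as well. Part (ii) and (1) give $\overline\Gamma_K>\Gamma_*$. ∎

The rest of this section proves Proposition 2.

### A. The construction

There are $k$ *linear layers* of rate $r$. In case (ii) there is also a *base layer* of rate $r_0$. Let $K$ be the total number of layers.

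A layer of rate $r'$ has $\lfloor r'M/w\rfloor$ words. Independently for each layer, put the $M$ outputs in uniformly random order. Cut this list into consecutive blocks $A_i$, one for each word, with lengths differing by at most one. For large $M$ these lengths are $w/r'+O(1)$.

Word $i$ writes a codeword $g_i(y_i)$ on its block. In the linear layers $g_i$ comes from Lemma 1. In the base layer it is an optimal channel code with $q$ messages. Set
$$f(y)=\sum_ig_i(y_i)\pmod2.$$
Each output reads one word per layer, and $RM-Kw\le Nw\le RM$.

Fix $0<\eta<\Gamma/3$ and put
$$\gamma=q^{-\Gamma+3\eta},\qquad D'=D+\gamma.$$
It suffices to verify the hypothesis of Lemma 2 for all large $w$. We shall choose small constants $\sigma,\tau,\epsilon$ in this order, then take $w$ large, and finally let $M\to\infty$. The letter $C$ denotes constants depending only on $k,r,r_0$.

Put $L(y')=W'(x|y')/W'(x|y)$, and define
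$$\Sigma_i=\sum_{v\ne y_i}L(y^{i\to v}),\qquad\Pi=\prod_i(1+q^\eta\Sigma_i).$$
The mean of $\log(1+\Sigma_i)$ is the conditional entropy $H_i$ of the message of $g_i$ given the channel output. Passing from $D$ to $D'$ multiplies error probabilities by at most $(D'/D)^{Cw}\le2$. Fano's inequality therefore gives $H_i\le q^{-\Gamma+\eta}$.

Within a layer the $\Sigma_i$ are independent and bounded. Also $\log(1+q^\eta\Sigma_i)\le q^\eta\log(1+\Sigma_i)$. By the law of large numbers, w.h.p. $\log\Pi\le2Nq^{-\Gamma+2\eta}$.

Let $Z_0$ be the term $y'=y$ of $Z$, so that the general term is $Z_0L(y')$. W.h.p.,
$$\log Z_0=-M\big(h(D')-h(D)\big)+o(M)\le-cM\gamma/2.\tag{7}$$
Hence $Z_0\Pi\le1$ w.h.p.

For each $y'$, let $S$ be the set of addresses where it differs from $y$. For $1\le j\le k$, let $\theta_j$ be the fraction of outputs whose word in linear layer $j$ is not in $S$. We cover the sum $Z$ by four regions.

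### B. Few wrong words

Suppose that $|S|\le\sigma M/w$. Put $e(S)=\sum_{i\in S}|A_i|-|\bigcup_{i\in S}A_i|$ and $\eta'=\eta/(3c)$. We claim that w.h.p. all these sets satisfy $e(S)\le\eta'w|S|$.

Let $u=w|S|/M$. Reveal one at a time the at most $Cw|S|$ positions of the blocks of $S$. Each falls on an output that is already covered with conditional probability at most $2Cu$. For small $\sigma$ and large $w$,
$$\mathbb P\big(e(S)>\eta'w|S|\big)\le\big[2^C(2Cu)^{\eta'}\big]^{w|S|}\le u^{2|S|}.$$
There are at most $(3/u)^{|S|}$ sets of this size. If $\sigma\le1/6$, then $\sum_{1\le n\le\sigma M/w}(3wn/M)^n\to0$. This proves the claim.

Now compare $L(y')$ with $\prod_{i\in S}L(y^{i\to y_i'})$. An output covered once contributes the same factor to both. An output covered $j\ge2$ times contributes at most $2^{c(j+1)}\le2^{3c(j-1)}$ to their ratio. The ratio is thus at most $2^{3ce(S)}\le q^{\eta|S|}$. So this region contributes at most $Z_0\Pi\le1$.

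### C. Wrong words mostly in the base layer

Suppose that $|S|>\sigma M/w$ and that all $\theta_j\ge1-\tau$. The linear layers contain at most $C\tau M/w$ words of $S$. For small $\tau$, the base layer therefore contains at least $\sigma M/(2w)$ of them. In case (i) this region is empty.

The linear layers of $y'$ can be chosen in at most $2^{N+C\tau M}$ ways, and they alter at most $k\tau M$ outputs. The blocks of the base layer are disjoint. Hence the sum of $L(y')$ over this region is at most
$$2^{N+C\tau M}\,q^{-\eta\sigma M/(2w)}\,\Pi.$$
For small $\tau$ and large $w$ this is at most $\Pi$. So this region also contributes at most 1.

### D. Intermediate overlaps

Suppose that $(\theta_1,\dots,\theta_k)$ lies in neither $[0,\tau]^k$ nor $[1-\tau,1]^k$. Condition on the ordering of the base layer. Let $\xi$ be the sum of the channel noise and of the string written by the base layer, if there is one. Let $\mu$ be the law of $\xi$. For a set $U$ of outputs, put
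$$\Phi(U)=\log\big(2^{|U|}\mu_U(\xi_U)\big).$$

Let $T$ be a set of addresses in the linear layers. Let $Z_T$ be the part of $Z$ in which the linear layers of $y'$ agree with those of $y$ exactly on $T$. Let $U(T)$ be the set of outputs whose $k$ linear words all lie in $T$.

Condition on $\xi$ and on the linear blocks as unordered sets, and average over the order inside each block. By Lemma 1(a), every string $u$ on a block of length $\ell$ satisfies
$$\sum_{v\ne0}\mathbb P(g_i(v)=u)\le\ell^2q\,2^{-\ell}.$$
A sum of independent uniform strings on the linear blocks outside $T$ is uniform off $U(T)$ and zero on $U(T)$. So the conditional mean of $Z_T$ is at most $(Cw)^{2N}q^{-|T|}2^{\Phi(U(T))}$. We also have $w|T|=Mr\sum_j\theta_j+O(N)$. By Markov's inequality and a union bound, w.h.p. every $T$ satisfies
$$\log Z_T\le\Phi(U(T))-Mr\sum_j\theta_j+\epsilon M.\tag{8}$$

Each output belongs to $U(T)$ with probability $\prod_j\theta_j$. Moreover,
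$$M-H(\xi)=M(1-h(D'))-\sum_{i\in\text{base}}(w-H_i)\le Mkr+\epsilon M.$$
By (2), it follows that $\mathbb E\,\Phi(U(T))\le Mkr\prod_j\theta_j+\epsilon M$.

The conditional probabilities of a bit of $\xi$, given any other bits, lie in $[D,1-D]$. Changing one element of $U$ or one bit of $\xi$ therefore changes $\Phi$ by at most $C$. We apply the bounded differences inequality [18] twice.

First, given $\xi$, apply it to the $k$ random orderings. The variable $\Phi(U(T))$ exceeds its conditional mean by $\epsilon M$ with probability at most $e^{-\epsilon^2M/C}$. Since $N\le M/w$, this allows a union bound over all $T$.

Second, the conditional mean depends on $T$ only through $(\theta_j)$, which takes at most $(M+1)^k$ values. The string $\xi$ consists of independent blocks of length at most $Cw$. So each conditional mean exceeds its expectation by $\epsilon M$ with probability at most $e^{-\epsilon^2M/(Cw)}$.

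Together with (8), this shows that w.h.p., for all $T$,
$$\frac1M\log Z_T\le r\Big(k\prod_j\theta_j-\sum_j\theta_j\Big)+4\epsilon.$$
Since $k\ge2$, the bracket is negative on $[0,1]^k$ except at $(0,\dots,0)$ and $(1,\dots,1)$. For small $\epsilon$, the right side is thus at most $-\epsilon$ throughout our region. The region contributes at most $2^{N-\epsilon M}\le1$.

### E. Small overlaps

Suppose that all $\theta_j\le\tau$. Put $t=1-2D$ and $t'=1-2D'$. The mean of $2^MW'(x|y')$ over the noise is
$$\prod_a\big(1+t'^2(-1)^{f_a(y)+f_a(y')}\big).$$
Let $m_j\in[-1,1]$ be the normalized correlation of the strings that layer $j$ writes for $y$ and for $y'$. A uniformly permuted string is an i.i.d. string of the same mean weight, conditioned on an event of probability at least $1/(M+1)$. Averaging over the orderings therefore gives at most
$$(M+1)^K\Big(1+t'^2\prod_{\text{layers }j}m_j\Big)^M\le(M+1)^Ke^{Mt^2(m_1^2+m_2^2)/2}.\tag{9}$$
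We claim that, for uniform $y'$, for $j=1,2$ and for every $m$,
$$\mathbb P(m_j=m,\ \theta_j\le\tau)\le e^{-Mt^2m^2/2}.\tag{10}$$

Put $m_*=4^{-1/\kappa}$. For $|s|\le m_*$ and a block of length $\ell\ge4/\kappa$, Lemma 1(b) gives
$$\mathbb E_v\,e^{s\sum_a(-1)^{g_i(v)_a}}=(\cosh s)^\ell\sum_{u\perp\operatorname{im}g_i}(\tanh s)^{|u|}\le e^{\ell s^2/2}\big(1+2^\ell|s|^{\kappa\ell}\big)\le e^{\ell s^2/2+s^2}.$$
If $|m|\le m_*$, Chernoff's bound with $s=m$ bounds the probability in (10) by $e^{-Mm^2/2+Nm^2}$. Since $t<1$ and $N\le M/w$, this proves (10) for large $w$.

If $|m|>m_*$, sum over the set of words of layer $j$ on which $y'$ agrees with $y$. Apply Lemma 1(a) to the other words, and then Hoeffding's inequality. The probability in (10) is at most
$$(Cw)^{2N}e^{-M(|m|-\tau)^2/2}.$$
For $\tau\le(1-t)m_*/2$ we have $|m|-\tau\ge|m|(1+t)/2$, and (10) follows for large $w$.

The two layers of $y'$ are independent, and each $m_j$ takes at most $M+1$ values. By (9) and (10), this region contributes at most $(M+1)^{K+2}$ in expectation. Adding the four regions gives $Z\le M^{K+3}$ w.h.p. Lemma 2 now proves Proposition 2. ∎

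## V. The Poisson ensemble

We now prove Theorem 3. Write $\Gamma=\Gamma_K^P$ and $\lambda_0=K/R$, and let $\rho$ be a maximizer in the definition of $\Gamma$. The derivative of the maximized expression at 0 is $K-1$, so $\rho>0$ and $\Gamma>0$. Put $s=1/(1+\rho)$.

*Lower bound on the distortion.* Let $\tilde p_i$ be the probability, on the test channel, that another value of word $i$ gives a strictly closer string. By linearity it does not depend on $y$. Equations (4) and (5) give
$$cM\,(D(f)-D)\ge\frac1K\sum_i\tilde p_i.$$

As $M\to\infty$, the number of outputs reading word $i$ becomes Poisson with mean $\lambda_0w$, and w.h.p. none reads it twice. Adding dummy outputs with zero mask leaves $\tilde p_i$ unchanged. We may thus take the masks uniform on all of $\mathbb F_2^w$, after multiplying the Poisson mean by $q/(q-1)$. The codewords of the nonzero messages are then uniform and pairwise independent.

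Put
$$\lambda=\lambda_02^{-E_0(\rho)},\qquad D_\rho=\frac{D^s}{D^s+(1-D)^s}.$$
The code has length $\ell=\lfloor\lambda w\rfloor$ and the noise has weight $\lfloor D_\rho\ell\rfloor$ with probability $q^{-I+o(1)}$, where
$$I=\lambda\log\frac\lambda{\lambda_0}+\frac{\lambda_0-\lambda}{\ln2}+\lambda\,\mathrm{KL}(D_\rho\|D).$$
Given such a noise, the expected number of strictly closer codewords is $q^{-a+o(1)}$, with $a=\lambda(1-h(D_\rho))-1$. By pairwise independence and the second moment inequality, one of them exists with probability at least $q^{-\max(a,0)+o(1)}$.

Direct computation gives
$$E_0'(\rho)=1-h(D_\rho),\qquad E_0(\rho)=\mathrm{KL}(D_\rho\|D)+\rho E_0'(\rho).$$
So $a$ is the derivative at $\rho$ of the expression defining $\Gamma$. It vanishes if $\rho<1$ and is nonnegative if $\rho=1$. In both cases $I+\max(a,0)=I+\rho a=\Gamma$, which proves the lower bound.

*Upper bound on the distortion.* We use Lemma 2 with $D'=D+q^{-\Gamma+3\eta}$, where $0<\eta<\Gamma/3$. Equation (7) still holds. Let $S$ be the set of addresses where $y'$ differs from $y$, and put $\theta=1-|S|/N$.

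For $v\ne0$, a uniform nonzero mask satisfies $\mathbb E(-1)^{b\cdot v}=-1/(q-1)$. Given the addresses, the bits of $f(y)+f(y')$ are independent. They vanish on the outputs that miss $S$. Elsewhere they take each value with probability at most $q/(2q-2)$.

First let $X$ be the sum of $L(y')$ over $|S|\le\sigma N$. Then
$$X^{s\rho}\le\sum_S\Big(\sum_{y'}L(y')^s\Big)^\rho,$$
where the inner sum runs over the $y'$ with the given $S$. Average over the masks inside the power, and use (3). The term $S$ is at most $q^{\rho|S|}$, times a factor $2^{-E_0(\rho)}+o(1)$ for each output that reads a word of $S$. Outputs do so independently, with probability at least $K(1-K\sigma)|S|/N$. For small $\sigma$ and large $w$ we obtain
$$\mathbb EX^{s\rho}\le(1+q^{-\Gamma+\eta})^N.$$
So $\log X\le Nq^{-\Gamma+2\eta}$ w.h.p., and $Z_0X\le1$ by (7).

Next let $R/8\le\theta\le1-\sigma$. Put $T=S^c$, and let $U(T)$ be the set of outputs that read only words of $T$. Define $Z_T$ and $\Phi$ as in Section IV.D, with no base layer. The mean of $Z_T$ over the masks is at most
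$$\Big(\frac q{q-1}\Big)^Mq^{-|T|}\,2^{\Phi(U(T))}.$$
Here $\Phi(U(T))$ is a sum of $M$ independent bounded terms, with total mean at most $MR\theta^K$. Fix $\epsilon>0$ and take $w$ large. By the inequalities of Hoeffding and Markov, w.h.p. all $T$ satisfy $\log Z_T\le M[R(\theta^K-\theta)+\epsilon]$. For small $\epsilon$, this region contributes at most 1.

Finally, the region $\theta\le R/8$ contributes in expectation
$$\mathbb E\big[(1+t'^2m^K)^M;\ \theta\le R/8\big],\qquad m=\frac{q\theta-1}{q-1},$$
where $N\theta$ is binomial with parameters $N$ and $1/q$. A value $\theta$ has probability at most $e^{-N\psi(\theta)}$, where $\psi(\theta)=(\ln2)\,\mathrm{KL}(\theta\|1/q)$. For large $w$,
$$\psi(\theta)\ge\frac{(\theta-1/q)^2}{2\max(\theta,1/q)}\ge\frac{\sqrt q\,m^2}8\quad\text{if }\theta\le q^{-1/2},$$
$$\psi(\theta)\ge\theta\ln\frac{q\theta}e\ge\frac{\theta w}4\quad\text{if }\theta\ge q^{-1/2}.$$
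In the second case $0\le m\le\theta\le R/8$. Since $M/N\le2w/R$, both cases give $N\psi(\theta)\ge Mm^2$. The expectation is therefore at most $N+1$, and Lemma 2 completes the proof. ∎

## VI. Conclusions

Two memory accesses per bit are enough to approach the Shannon bound exponentially fast in the word size. With $K$ accesses, no graph and no gate can do better, in exponent, than the best channel code of rate $R/K$ on the test channel. Parity checks reach this limit wherever Gallager's bound is tight, and the Poisson ensemble always falls short of it.

We have not determined the optimal exponent where the reliability function is unknown. For $K\ge3$, Theorem 2 shows that our value can be beaten there exactly when Gallager's bound can. We have also left aside the subexponential prefactors and the cost of encoding: as in [1], the encoder is assumed to find the ground state.

## References

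[1] S. Ciliberti and M. Mézard, *The theoretical capacity of the Parity Source Coder*, J. Stat. Mech. (2005); arXiv:cond-mat/0506652.

[2] R. G. Gallager, *Information Theory and Reliable Communication* (Wiley, 1968), Chapter 5.

[3] A. Barg and A. McGregor, *Distance distribution of binary codes and the error probability of decoding*, IEEE Trans. Inf. Theory 51 (2005).

[4] R. J. McEliece, E. R. Rodemich, H. Rumsey and L. R. Welch, *New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities*, IEEE Trans. Inf. Theory 23 (1977).

[5] E. Martinian and M. J. Wainwright, *Analysis of LDGM and compound codes for lossy compression and binning*, arXiv:cs/0602046.

[6] A. G. Dimakis, M. J. Wainwright and K. Ramchandran, *Lower bounds on the rate-distortion function of LDGM codes*, arXiv:0808.2073.

[7] S. Kudekar and R. Urbanke, *Lower bounds on the rate-distortion function of individual LDGM codes*, arXiv:0804.1697.

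[8] A. Mazumdar, V. Chandar and G. W. Wornell, *Local recovery in data compression for general sources*, Proc. ISIT (2015); *Update-efficiency and local repairability limits for capacity approaching codes*, arXiv:1305.3224.

[9] A. Makhdoumi, S.-L. Huang, M. Médard and Y. Polyanskiy, *On locally decodable source coding*, arXiv:1308.5239.

[10] A. Braunstein, F. Kayhan and R. Zecchina, *Efficient data compression from statistical physics of codes over finite fields*, arXiv:1108.6239.

[11] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer, *Some intersection theorems for ordered sets and graphs*, J. Combin. Theory A 43 (1986).

[12] A. Golynski, *Cell probe lower bounds for succinct data structures*, Proc. SODA (2009).

[13] R. M. Tanner, *A recursive approach to low complexity codes*, IEEE Trans. Inf. Theory 27 (1981).

[14] M. Sipser and D. A. Spielman, *Expander codes*, IEEE Trans. Inf. Theory 42 (1996).

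[15] A. Coja-Oghlan and L. Zdeborová, *The condensation transition in random hypergraph 2-coloring*, Proc. SODA (2012).

[16] N. Shulman and M. Feder, *Random coding techniques for nonrandom codes*, IEEE Trans. Inf. Theory 45 (1999).

[17] K. Marton, *A simple proof of the blowing-up lemma*, IEEE Trans. Inf. Theory 32 (1986).

[18] C. McDiarmid, *On the method of bounded differences*, in Surveys in Combinatorics (Cambridge University Press, 1989).
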